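\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsfonts,amsmath,amssymb,fullpage}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{observation}[defn]{Observation}

\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\Pscan}{P_{\rightarrow}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sE}{\mathsf{E}}
\def\epsilon{\varepsilon}

\begin{document}

\title{Exact Mixing of Systematic Scan in a Linear Number of Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A systematic scan for a spin system is a fixed sequence of updates, each of which changes a bounded set of sites and leaves the Gibbs distribution invariant. Under a Dobrushin condition, $O(n\log n)$ updates give an approximate sample on $n$ sites. We show that suitable update rules remove both the logarithm and the approximation. For every fixed permissive spin system that is coupling independent on a class of bounded-degree graphs, there is a sequence of $O(n)$ reversible updates, on blocks of constant size, that turns every legal configuration into an exact sample. The order $n$ is optimal, and reversible updates on independently chosen blocks of constant size need $\Omega(n\log\epsilon^{-1})$ steps to reach error $\epsilon$. As an application, for fixed $\Delta\geq3$ and $q\geq11\Delta/6$, a sequence of $O(n)$ single-site updates produces an exactly uniform proper $q$-colouring of any graph of maximum degree $\Delta$. These are existence results: an update may read the whole configuration, and we do not show that it can be computed efficiently. On subgraphs of $\Z^d$, under the same hypotheses, we obtain error $\epsilon$ from $O(n)$ updates that read only to distance $O(\log(n\epsilon^{-1}))$.
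\end{abstract}

\section{Introduction}

This paper asks how fast a systematic scan can be. A \emph{spin system} places one of $q$ spins at each of the $n$ sites of a graph, and defines a distribution $\pi$ on the resulting configurations through interactions along the edges. Proper colourings, the Ising model and the hard-core model are standard examples. A local Markov chain for sampling from $\pi$ is built from \emph{updates} with two properties:
\begin{enumerate}
\item an update changes only the spins in a prescribed \emph{block} of sites, and
\item it leaves $\pi$ invariant.
\end{enumerate}
A \emph{random update} chain draws the block independently at each step. A \emph{systematic scan} takes the blocks in an order fixed in advance.

Dyer, Goldberg and Jerrum~\cite{DGJdob,DGJnorms} proved that single-site scans mix in $O(\log n)$ passes under conditions of Dobrushin type. Pedersen~\cite{Ped} extended this to blocks and deduced the same bound for $q$-colourings of graphs of maximum degree $\Delta$ when $q\geq2\Delta$. Blanca and Rafid~\cite{BR} recently obtained it for single-site heat-bath scans in any order, on bounded-degree graphs, from approximate tensorisation of entropy and standard regularity assumptions. All of these results spend $O(n\log n)$ updates. That order is known to be necessary for Glauber dynamics on bounded-degree graphs~\cite{HS} and for several standard scans~\cite{DGJcol,BZ}. General comparisons between the two kinds of chain are given in~\cite{GM}.

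Pedersen's framework admits any update rule with the two properties above. It therefore raises the question of how few updates suffice when we may choose the rules. For independent spins the answer is $n$. When spins interact, a heat-bath pass only reduces the dependence on the initial state by a constant factor at each site, and the $\log n$ passes are spent making $n$ small residues negligible. We show that these residues can instead be cancelled. In the regimes described below, a constant number of updates per site removes all dependence on the initial state.

It is the second property that makes this difficult. Without it, one could overwrite the sites in turn from their successive conditional distributions and finish in one pass, at any temperature. With it, one update per site is never enough for dependent spins, and at low temperature exponentially many updates can be necessary, however the rules are computed (Section~\ref{sec:compare}). For the same reason the question differs from that of perfect sampling in linear expected time~\cite{AJ,FGY}, where the algorithm is adaptive and its steps need not preserve $\pi$.

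The closest earlier results that we know concern exact mixing by finitely many stochastic matrices in other settings, such as shuffling by lazy transpositions~\cite{AH} and finite-time consensus~\cite{HSJ}. The idea of counteracting correlation by overcompensating goes back to over-relaxation~\cite{Adler}. Our construction also uses rearrangeable networks~\cite{Benes,BGT} and von Neumann's method for extracting fair bits~\cite{vN}. Its main new ingredient is Lemma~\ref{lem:core}, which says that a weakly dependent random vector has two noisy copies that are exactly independent of each other.

We now give the definitions and state our results. Let $C=\{1,\dots,q\}$ with $q\geq2$, let $J$ be a symmetric non-negative $q\times q$ matrix, and let $\lambda\in(0,\infty)^q$. Let $G=(V,E)$ be a graph with $n$ sites and maximum degree at most $\Delta$, where $\Delta\geq2$. For $x\in C^V$ put
\[
\pi(x)\ \propto\ \prod_{i\in V}\lambda(x_i)\prod_{\{i,j\}\in E}J(x_i,x_j).
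\]
The support $\Omega$ of $\pi$ is the set of \emph{legal} configurations, and it is the state space of all our scans.

A \emph{pinning} $\sigma$ assigns arbitrary spins to some of the sites, and the remaining sites are \emph{free}. The distribution $\pi^\sigma$ gives each extension of $\sigma$ probability proportional to the product of those factors above that involve a free site. We write $\pi^\sigma_X$ for its marginal on $X\subseteq V$. The system is \emph{permissive} if for every pinning some extension has positive weight, so that $\pi^\sigma$ is always defined. This holds if $J$ is positive, for the hard-core model, and for colourings with $q>\Delta$. Our hypothesis on correlations is the following one, introduced in~\cite{CZ}; we use the form in~\cite{CFGZZ}.

\begin{defn}
Let $\gamma$ be a positive integer. A permissive system is \emph{$\gamma$-coupling independent} if, whenever $\sigma$ and $\sigma'$ pin the same sites and differ at exactly one of them, $\pi^\sigma$ and $\pi^{\sigma'}$ can be coupled with expected Hamming distance at most $\gamma$.
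\end{defn}

Coupling independence holds, with $\gamma$ independent of $n$, under the Dobrushin--Shlosman condition and for antiferromagnetic two-spin systems inside the tree uniqueness region. For colourings it holds when $\Delta\geq3$ and $q\geq11\Delta/6$, when $\Delta\geq125$ and $q\geq1.809\Delta$, and when $q\geq\Delta+3$ and the girth is sufficiently large. See~\cite[Section 1.1]{CFGZZ} for these facts and their sources.

Following~\cite{Ped}, a systematic scan consists of blocks $\Theta_1,\dots,\Theta_m$ and transition matrices $P^{[1]},\dots,P^{[m]}$ on $\Omega$, where $P^{[k]}$ changes only the spins in $\Theta_k$ and leaves $\pi$ invariant. Its transition matrix is $\Pscan=P^{[1]}\cdots P^{[m]}$. Blocks need not be connected, and a block may recur with a different rule. We call the scan \emph{exact} if $\Pscan(x,\cdot)=\pi$ for every $x\in\Omega$. Our main theorem is proved in Section~\ref{sec:main}.

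\begin{thm}\label{thm:main}
Fix $q,J,\lambda,\Delta$ and $\gamma$. There is a constant $T$ with the following property. If the system is permissive and $\gamma$-coupling independent on a graph of maximum degree at most $\Delta$, then it has an exact systematic scan in which every block has at most $T$ sites, every site lies in at most $T$ blocks, and every update is reversible with respect to $\pi$.
\end{thm}

In particular $\sum_k|\Theta_k|\leq Tn$. The constant that we obtain is very large, and the updates may depend on the entire configuration. The theorem determines what the two properties of an update permit; it does not give a faster sampling algorithm.

We give two applications. In Section~\ref{sec:colour} we show that for colourings the blocks can be single sites.

\begin{thm}\label{thm:colour}
Fix $\Delta\geq3$ and $q\geq11\Delta/6$. There is a constant $T$ such that the uniform distribution on proper $q$-colourings of any graph of maximum degree at most $\Delta$ has an exact systematic scan made of reversible single-site updates, at most $T$ at each site. The same holds for any $q\geq\Delta+2$ on graphs whose colourings are $\gamma$-coupling independent, with $T$ depending also on $\gamma$.
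\end{thm}

In Section~\ref{sec:grid} we show that on lattices the updates need not read far, provided that a small error is allowed. The number of updates still does not depend on the error.

\begin{thm}\label{thm:grid}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that $G$ is a subgraph of $\Z^d$ for a fixed $d$, and let $0<\epsilon<1/2$. There is a systematic scan with $\dtv(\Pscan(x,\cdot),\pi)\leq\epsilon$ for all $x\in\Omega$, in which every update reads only sites within lattice distance $O(\log(n\epsilon^{-1}))$ of its block. The size of the blocks and the number of blocks containing a site are bounded independently of $n$ and $\epsilon$.
\end{thm}

Section~\ref{sec:compare} compares these results with random update and shows in what respects they cannot be improved.

\section{Constructing an Exact Scan}\label{sec:main}

Throughout this section the hypotheses of Theorem~\ref{thm:main} hold, and a \emph{constant} is a number depending only on $q,J,\lambda,\Delta,\gamma$. Let $B(i,r)$ be the ball of radius $r$ about $i$. It has at most $\Delta^{r+1}$ sites, of which at most $\Delta^r$ are at distance exactly $r$. For $S\subseteq V$, let $\partial S$ be the set of sites outside $S$ with a neighbour in $S$. Let $H_S$ be the \emph{heat-bath} matrix of $S$, which resamples all of $S$ from $\pi$ given the spins elsewhere. Theorem~\ref{thm:main} is the case $S=V$ of the following lemma.

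\begin{lem}\label{lem:main}
There is a constant $T$ such that the following holds whenever $S$ is a union of balls of radius $1$. The matrix $H_S$ is a product of reversible updates whose blocks lie in $S$ and have at most $T$ sites. Every site lies in at most $T$ of the blocks, and the updates read only $S\cup\partial S$.
\end{lem}

\subsection{Overview of the Construction}

We enlarge the resampled set a constant number of times, using the following identity.

\begin{observation}\label{obs:sandwich}
Let $U\subseteq S$, and let $K$ be a transition matrix that preserves $\pi$ and changes only spins in $S$. Suppose that for every configuration $\tau$ of $V\setminus S$ of positive probability, if $x\sim\pi^\tau$ and $x'\sim K(x,\cdot)$, then $x_U$ and $x'_U$ are independent. Then
\[
H_S=H_{S\setminus U}\,K\,H_{S\setminus U}.
\]
\end{observation}

\begin{proof}
The first factor produces $\pi^\tau$ conditioned on the initial spins in $U$. Since $K$ preserves $\pi^\tau$, independence implies that after $K$ the spins in $U$ have law $\pi^\tau_U$. The last factor extends this law to $\pi^\tau$.
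\end{proof}

We take $U$ to be a sparse set and surround each of its sites by a ball. Heat-bath moves on these balls come close to the required $K$. They fail because the old and new spins in $U$ are both correlated with the boundaries of the balls, and hence with each other. Section~\ref{sec:decay} shows that the boundaries form a weakly dependent vector. Section~\ref{sec:core} then finds a joint law for the old and new spins in which the correlation cancels exactly. This law involves all of $U$ at once, and Sections~\ref{sec:route} and~\ref{sec:details} realise it by updates on bounded blocks.

\subsection{Decay of Influence}\label{sec:decay}

We use the Markov property of $\pi^\sigma$ freely, together with three further facts. The first is immediate from permissiveness. The others are Observation~10 and Theorem~12 of~\cite{CFGZZ}.
\begin{itemize}
\item[(F1)] An assignment $\xi$ to a set $X$ of free sites has $\pi^\sigma_X(\xi)>0$ if and only if $J$ is positive on every edge joining a site of $X$ to a site of $X$ or to a pinned site. In that case $\pi^\sigma$ conditioned on $\xi$ is $\pi^{\sigma\cup\xi}$.
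\item[(F2)] There is a constant $\beta>0$ such that every non-zero probability $\pi_i^\sigma(c)$ is at least $\beta$.
\item[(F3)] Suppose that $\sigma$ and $\sigma'$ differ only in the spin at $i$, and let $r\geq1$. Then $\pi^\sigma$ and $\pi^{\sigma'}$ can be coupled so that the expected number of disagreements at distance $r$ from $i$ is at most $\zeta(r)=2\gamma\,2^{-r/(2\gamma)}$.
\end{itemize}

Two pinnings \emph{agree on} a set if they pin the same sites of that set to the same spins. Put
\[
\chi(r)=\exp\bigl(2\zeta(r)(1+r\ln\Delta)/\beta\bigr)-1,
\]
which tends to zero exponentially fast. The next lemma uses the harmonic-sum argument of~\cite{CLMM,CFGZZ}.

\begin{lem}\label{lem:ssm}
Let $r\geq2$. If $\sigma$ and $\sigma'$ agree on $B(i,r)$ and $i$ is free, then $\pi^\sigma_i(c)\leq(1+\chi(r))\pi^{\sigma'}_i(c)$ for all $c$. If $X$ is a set of free sites and the pinnings agree on $B(i,r)$ for every $i\in X$, then $\dtv(\pi^\sigma_X,\pi^{\sigma'}_X)\leq|X|\chi(r)$.
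\end{lem}

\begin{proof}
Let $\sigma_0$ be the common restriction to the ball, and let $Y$ be the set of free sites at distance $r$ from $i$. By (F1), both marginals are mixtures of the laws $\pi_i^{\sigma_0\cup\xi}$ with $\pi_Y^{\sigma_0}(\xi)>0$. Fix such a $\xi$ and two spins $c,c'$ in the support of $\pi_i^{\sigma_0}$. We compare the probabilities of $\xi$ given $x_i=c$ and given $x_i=c'$, by pinning the sites of $Y$ to their values in $\xi$ one at a time.

When $l$ sites remain, (F3) supplies one whose two marginals are within total variation distance $\zeta(r)/l$. We pin that site next. Both marginals give its value probability at least $\beta$, by (F1) and (F2), so the ratio of these probabilities is at most $1+\zeta(r)/(\beta l)$. The product of the ratios is at most $\sqrt{1+\chi(r)}$. By Bayes' rule, $\pi_i^{\sigma_0\cup\xi}$ is within this factor of $\pi_i^{\sigma_0}$ in both directions, which proves the first claim. The second follows by coupling the sites of $X$ one at a time.
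\end{proof}

Let $\nu$ be a strictly positive distribution on a finite product $\prod_{u\in U}\cB_u$. Put $\rho_{uu}=0$, and for $u\neq v$ put
\[
\rho_{uv}=\max\left|\ln\frac{\nu(s,t,z)\,\nu(s',t',z)}{\nu(s',t,z)\,\nu(s,t',z)}\right|,
\]
where $s,s'\in\cB_u$, $t,t'\in\cB_v$, and $z$ ranges over the other coordinates. The matrix $\rho$ is symmetric. We call $\nu$ \emph{weakly dependent} if every row of $\rho$ has sum at most $1/2$.

\begin{lem}\label{lem:sparse}
For every $R$ there is an $L\geq2R+2$, depending only on $R$ and the fixed parameters, with the following property. Let the sites of $U$ be at pairwise distance at least $L$, let $\tau$ be a pinning, and let $X_u\subseteq B(u,R)$ be a set of free sites for each $u\in U$. Then the law $\nu$ of $(x_{X_u})_{u\in U}$ under $\pi^\tau$ has a product set as its support and is weakly dependent on that set.
\end{lem}

\begin{proof}
Let $N=\Delta^{R+1}$ and $\theta=\beta^N/(8Nq^{N+1})$. Choose $r\geq1$ and then $\epsilon>0$ so that
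\begin{equation}\label{eq:theta}
q^N\bigl(\zeta(r)+2\epsilon\,q^{2\Delta^r}\Delta^r\bigr)\leq\theta.
\end{equation}
Choose $\ell\geq r+2$ with $\Delta^r\chi(\ell-r)\leq\epsilon$, and put $L=2\ell+2R+1$. The sets $X_u$ are disjoint and pairwise non-adjacent, so the support is a product by (F1).

Consider any two pinnings $\sigma,\sigma'$ that differ only in the spin at one site $i$. For $v\in U$, let $t_v(\sigma,\sigma')$ be the largest total variation distance between the laws of the free sites of $X_v$ under $\pi^{\sigma\cup z}$ and $\pi^{\sigma'\cup z}$. Here $z$ ranges over all assignments to the free sites of $\bigcup_{w\neq v}X_w$. Let $M$ be the maximum of $\sum_vt_v(\sigma,\sigma')$ over all such pairs of pinnings. Call $v$ \emph{near} if $X_v$ meets $B(i,\ell)$ and \emph{far} otherwise. At most one $v$ is near. We claim that
\begin{equation}\label{eq:far}
\sum_{v\text{ far}}t_v(\sigma,\sigma')\leq\theta M.
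\end{equation}

Let $y$ be an assignment to the free sites of the near set, if there is one. Let $Y$ be the set of sites at distance $r$ from $i$ that are free in $\sigma\cup y$. By (F3) there is a coupling $\psi_y$ of $\pi_Y^{\sigma\cup y}$ and $\pi_Y^{\sigma'\cup y}$ with expected Hamming distance at most $\zeta(r)$.

Fix a far $v$ and an assignment $z$ as above that extends $y$. The rest of $z$ lies outside $B(i,\ell)$, so by Lemma~\ref{lem:ssm} it changes each of the two laws on $Y$ by at most $\epsilon$. Hence $\pi_Y^{\sigma\cup z}$ and $\pi_Y^{\sigma'\cup z}$ have a coupling that gives each pair $(\xi,\xi')$ probability at most $\psi_y(\xi,\xi')+2\epsilon$. Once $Y$ is pinned, the law on $X_v$ does not depend on the spin at $i$. Let $\xi=\xi^0,\xi^1,\dots,\xi^e=\xi'$ change the disagreeing sites one at a time in a fixed order. Bounding the maximum over $y$ by a sum, we obtain
\[
t_v(\sigma,\sigma')\leq\sum_y\sum_{\xi,\xi'}\bigl(\psi_y(\xi,\xi')+2\epsilon\bigr)\sum_{l=1}^{e}t_v(\sigma\cup y\cup\xi^{l-1},\sigma\cup y\cup\xi^{l}).
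\]
The coefficients and pinnings on the right do not depend on $v$. Summing over far $v$ and using~\eqref{eq:theta} proves~\eqref{eq:far}. Thus $M\leq1+\theta M$, so $M\leq2$ and the sum in~\eqref{eq:far} is at most $2\theta$.

Non-zero probabilities on $X_v$ are at least $\beta^N$. The logarithm defining $\rho_{uv}$ is therefore at most
\[
2\beta^{-N}\dtv\bigl(\pi_{X_v}^{\tau\cup s\cup z},\pi_{X_v}^{\tau\cup s'\cup z}\bigr)
\]
in absolute value. Changing $s$ into $s'$ one site at a time gives $\rho_{uv}\leq2\beta^{-N}\sum t_v(\tau\cup s_0,\tau\cup s_1)$. This sum runs over the at most $Nq^{N+1}$ pairs $s_0,s_1$ of assignments to $X_u$ that differ at one site. For each such pair every $v\neq u$ is far. Hence $\sum_{v}\rho_{uv}\leq4\theta Nq^{N+1}\beta^{-N}=1/2$.
\end{proof}

\subsection{Two Independent Noisy Copies}\label{sec:core}

For a function $f$ on a product set, let $\delta_i(f)$ be the largest change in $f$ caused by changing coordinate $i$. We need a standard consequence of Dobrushin's estimate; similar bounds are used in Stein's method for Glauber dynamics~\cite{RR}.

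\begin{lem}\label{lem:poisson}
Let $\nu$ be weakly dependent and put $W=(I-\rho)^{-1}$. Let $\sE_j$ denote expectation over coordinate $j$ under $\nu$, given the other coordinates. There is a linear map taking each function $\varphi$ of $\nu$-mean zero to a function $\psi$ with
\[
\varphi=\sum_j(I-\sE_j)\psi
\qquad\text{and}\qquad
\delta_j(\psi)\leq\sum_iW_{ji}\,\delta_i(\varphi)\quad\text{for all }j.
\]
\end{lem}

\begin{proof}
Changing coordinate $i$ changes the conditional law of coordinate $j$ by at most $1-e^{-\rho_{ij}}\leq\rho_{ij}$ in total variation. Hence $\delta_i(\sE_jf)\leq\delta_i(f)+\rho_{ij}\delta_j(f)$ for $i\neq j$, while $\delta_j(\sE_jf)=0$. For $P=|U|^{-1}\sum_j\sE_j$ this gives the vector inequality
\[
\delta(Pf)\leq\bigl(I-|U|^{-1}(I-\rho)\bigr)\delta(f).
\]
The series $\psi=|U|^{-1}\sum_{t\geq0}P^t\varphi$ therefore converges and has both properties.
\end{proof}

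The matrix $W=\sum_{t\geq 0}\rho^t$ is symmetric and non-negative. Its diagonal entries are at least $1$ and its row sums are at most $2$.

By a \emph{channel} we mean a stochastic matrix, not necessarily square. Two outputs of a channel, drawn independently from a common random input, are in general correlated. The next lemma couples them so that this correlation disappears.

\begin{lem}\label{lem:core}
Let $\nu$ be weakly dependent on $\prod_{u\in U}\cB_u$, and put $\eta=1/24$. For each $u$ let $k_u$ be a strictly positive channel from $\cB_u$ to a finite set $\cA_u$, with
\[
k_u(t,s)\leq(1+\eta)\,k_u(t',s)\qquad\text{for all }t,t'\in\cB_u,\ s\in\cA_u.
\]
Then there is a random triple $(a,a',b)$ such that $a$ and $a'$ are independent, while each of $(a,b)$ and $(a',b)$ has the law $\Gamma(a,b)=\nu(b)\prod_uk_u(b_u,a_u)$.
\end{lem}

\begin{proof}
We construct a Markov chain on triples in which each of the three pairs is itself a Markov chain with the desired stationary law.

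Let $\mu$ be the law of $a$ under $\Gamma$, and let $h(a,b)=\Gamma(a,b)/(\mu(a)\nu(b))$. Under the product measure $\mu\otimes\nu$, let $\sA_i$ and $\sB_j$ denote conditional expectation over $a_i$ and over $b_j$ respectively. These operators commute. Call a function \emph{$(i,j)$-centred} if both $\sA_i$ and $\sB_j$ annihilate it, and put $g_{ij}=\sA_i\sB_jh$. The main step is to find $(i,j)$-centred functions $G_{ij}$ such that
\begin{equation}\label{eq:G}
\sum_{i,j}G_{ij}=\sum_{i,j}W_{ij}(h-g_{ij})
\qquad\text{and}\qquad
|G_{ij}|\leq\tfrac12W_{ij}\,g_{ij}.
\end{equation}

Write $a_{-i}$ for $a$ with coordinate $i$ removed. Then
\begin{equation}\label{eq:Ah}
\sA_ih=\frac{\prod_{u\neq i}k_u(b_u,a_u)}{\mu(a_{-i})},
\qquad
\frac{h}{\sA_ih}=\frac{k_i(b_i,a_i)}{\mu(a_i\mid a_{-i})}.
\end{equation}
The last denominator is an average of the numbers $k_i(t,a_i)$, so $h$ and $\sA_ih$ are within a factor $1+\eta$ of each other. The same holds for $h$ and $\sB_jh$. Applying $\sB_j$ and $\sA_i$ to these inequalities shows that $\sA_ih$ and $\sB_jh$ are both at most $(1+\eta)g_{ij}$.

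Let $w_i=\sum_jW_{ij}\leq2$. Since $I-\sA_i\sB_j=(I-\sA_i)+(I-\sB_j)-(I-\sA_i)(I-\sB_j)$, we have
\begin{equation}\label{eq:three}
\sum_{i,j}W_{ij}(h-g_{ij})=\sum_iw_i(I-\sA_i)h+\sum_jw_j(I-\sB_j)h-\sum_{i,j}W_{ij}(I-\sA_i)(I-\sB_j)h.
\end{equation}
We consider the three sums separately.
\begin{itemize}
\item In the third sum, the $(i,j)$ term is $(i,j)$-centred. Its absolute value is at most $W_{ij}\,\eta(\sB_jh+g_{ij})\leq3\eta W_{ij}g_{ij}$.

\item In the second sum, the $j$th term is $(j,j)$-centred, because by~\eqref{eq:Ah} the function $\sA_jh$ does not depend on $b_j$. Its absolute value is at most $2\eta\,\sB_jh\leq3\eta W_{jj}g_{jj}$.

\item For the first sum, fix $i$ and $a$. The measure $\bar\nu(b)=\nu(b)(\sA_ih)(a,b)$ is the law of $b$ given $a_{-i}$ under $\Gamma$. It differs from $\nu$ by factors that depend on single coordinates, so it has the same matrix $\rho$. The function $\varphi=h/\sA_ih-1$ has $\bar\nu$-mean zero, depends on $b$ only through $b_i$, and satisfies $|\varphi|\leq\eta$. Apply Lemma~\ref{lem:poisson} to $\bar\nu$ and $\varphi$, and set
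\[
G'_{ij}=(\sA_ih)\,(I-\sE_j)\psi.
\]
Then $\sum_jG'_{ij}=(I-\sA_i)h$ and $|G'_{ij}|\leq2\eta W_{ij}\,\sA_ih\leq3\eta W_{ij}g_{ij}$. We have $\sB_jG'_{ij}=0$ because $\sE_j\psi=\sB_j((\sA_ih)\psi)/g_{ij}$. We also have $\sA_iG'_{ij}=0$, because $\bar\nu$ and $\sA_ih$ do not depend on $a_i$, the map $\varphi\mapsto\psi$ is linear, and $\sA_i\varphi=0$. So the first sum is $\sum_{i,j}w_iG'_{ij}$, whose $(i,j)$ term is $(i,j)$-centred and at most $6\eta W_{ij}g_{ij}$ in absolute value.
\end{itemize}
Collecting the terms of~\eqref{eq:three} by their indices gives~\eqref{eq:G}, since $12\eta=1/2$.

For $W_{ij}>0$ put $F_{ij}=G_{ij}/(W_{ij}g_{ij})$. Then $|F_{ij}|\leq1/2$, and $F_{ij}$ is $(i,j)$-centred since $g_{ij}$ depends on neither $a_i$ nor $b_j$. The chain on triples chooses $(i,j)$ with probability $p_{ij}$ proportional to $W_{ij}$. It then redraws $(a_i,a'_i,b_j)$, giving the resulting triple probability
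\[
\mu(a_i\mid a_{-i})\,\mu(a'_i\mid a'_{-i})\,\nu(b_j\mid b_{-j})\,\bigl(1+F_{ij}(a,b)+F_{ij}(a',b)\bigr).
\]
These numbers are non-negative, and they sum to one by centring.

Summing over $b_j$ removes both $F$ terms. So $(a,a')$ is a Markov chain with stationary law $\mu\otimes\mu$. Summing over $a'_i$ removes the second $F$ term, so $(a,b)$ is a Markov chain too. If its law is $\Gamma$, then after one step its density with respect to $\mu\otimes\nu$ is
\[
\sum_{i,j}p_{ij}\,g_{ij}(1+F_{ij})=h,
\]
by~\eqref{eq:G}. Thus $\Gamma$ is stationary for $(a,b)$, and likewise for $(a',b)$. All three pair chains are irreducible, because $p_{ii}>0$ and $1+F_{ii}\geq1/2$. Any stationary distribution of the chain on triples therefore has the required pair marginals.
\end{proof}

\subsection{Realising a Doubly Stochastic Matrix}\label{sec:route}

Let $\cI=\cI_1\times\dots\times\cI_l$ be a product of finite sets. A \emph{step at $u$} is a symmetric stochastic matrix on $\cI$ that changes only coordinate $u$; the identity is allowed. Let $\Sigma$ be the sequence $1,1,2,2,\dots,l,l,l,l,\dots,2,2,1,1$. A matrix is \emph{routable} if it is a product of steps at the coordinates listed by $\Sigma$, then by $1,2,\dots,l$, and then by $\Sigma$ again. Each coordinate is thus visited nine times, in an order that does not depend on the matrix.

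A \emph{lazy transposition} exchanges two given points with a given probability and fixes all other points. The first part of the next lemma is the classical rearrangeability theorem~\cite{Benes,BGT}.

\begin{lem}\label{lem:benes}
Every permutation of $\cI$ is a product of steps along $\Sigma$. A lazy transposition followed by a permutation is routable.
\end{lem}

\begin{proof}
Let $f$ be a permutation and write $\cI=\cI_1\times\cI'$. Form a bipartite multigraph on two copies of $\cI'$, with an edge for each $y\in\cI$ joining the $\cI'$-part of $y$ to the $\cI'$-part of $f(y)$. It is $|\cI_1|$-regular, so by K\H{o}nig's theorem its edges can be properly coloured by the elements of $\cI_1$.

We apply $f$ in three stages. First replace $y_1$ by the colour of the edge of $y$. Next apply the permutation of $\cI'$ defined by that colour class, which is done by induction on $l$. Finally replace the colour by $f(y)_1$. The first and last stages are permutations that change only coordinate $1$. Each of them is a product of two involutions that change only coordinate $1$, and these are steps.

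For the second claim, conjugate the lazy transposition by a permutation so that its two points differ in one coordinate. It is then a step, with a permutation on either side.
\end{proof}

Not every doubly stochastic matrix need be routable. It is enough, however, that the matrix be an average of routable ones over a random seed which the updates can read. The law of that seed is not ours to choose.

\begin{lem}\label{lem:seed}
Let $K$ be a doubly stochastic matrix on $\cI$ with all entries at least $\kappa>0$, and let $N=|\cI|$. Let $p$ be a distribution on a finite set with $p(\omega)\leq\kappa/(4N^4)$ for every $\omega$. Then $K=\sum_\omega p(\omega)K_\omega$ for some routable matrices $K_\omega$.
\end{lem}

\begin{proof}
Assume $N\geq2$ and label the points $0,\dots,N-1$. For $1\leq s,t<N$, let $P_{st}$ be a permutation matrix taking $0$ to $0$ and $s$ to $t$. Let $P'_{st}$ instead take $0$ to $t$ and $s$ to $0$, and agree with $P_{st}$ elsewhere. Every convex combination of these two matrices is routable by Lemma~\ref{lem:benes}.

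Put $w=\kappa/(2N^2)$. Reserve disjoint sets $Z_{st}$ of seed values with masses $w_{st}\in[w,2w]$. Their total mass is at most $\kappa$, so the matrix
\[
K'=K-\sum_{s,t}w_{st}(P_{st}+P'_{st})/2
\]
is non-negative. Its row and column sums equal the unreserved mass. By Birkhoff's theorem, $K'$ is a non-negative combination of at most $N^2$ permutation matrices.

Divide an interval into pieces whose lengths are the coefficients of this combination. Divide it also into pieces whose lengths are the unreserved probabilities $p(\omega)$. For unreserved $\omega$, let $K_\omega$ be the permutation whose piece contains the left endpoint of the piece of $\omega$. At most $N^2$ pieces of the second kind straddle a boundary of the first kind. Hence the error
\[
D=K'-\sum_{\omega\text{ unreserved}}p(\omega)K_\omega
\]
has entries of absolute value at most $N^2\cdot\kappa/(4N^4)=w/2$. Its rows and columns sum to zero, so $D=\sum_{s,t\geq1}D(s,t)(P_{st}-P'_{st})$. For $\omega\in Z_{st}$ we take the convex combination
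\[
K_\omega=\frac{P_{st}+P'_{st}}2+\frac{D(s,t)}{w_{st}}(P_{st}-P'_{st}).\qedhere
\]
\end{proof}

The last lemma lets us pass a non-uniform spin through uniform bits, at the cost of a prescribed amount of noise.

\begin{lem}\label{lem:factor}
There is a constant $k$ with the following property. Let $\cA$ have at most $q$ elements, let $\mu$ be a distribution on $\cA$, and let $N$ be a channel from $\cA$ to itself, with all entries of $\mu$ and $N$ at least $\beta/2$. Then there are channels $\mathrm{In}$ from $\cA$ to $\{0,1\}^k$ and $\mathrm{Out}$ from $\{0,1\}^k$ to $\cA$ such that $\mu\,\mathrm{In}$ is uniform and $\mathrm{In}\,\mathrm{Out}=N$.
\end{lem}

\begin{proof}
Divide $[0,1)$ into intervals of lengths $\mu(s)$, and also into $2^k$ equal intervals labelled by $\{0,1\}^k$. Let $s$ and $y$ be the labels of the two intervals containing a uniform random point, and let $\mathrm{In}$ be the law of $y$ given $s$. Let $f(y)$ label the interval of the first kind that contains the left endpoint of interval $y$. Then $\Pr(f(y)\neq s)\leq q2^{-k}$. The stochastic matrix $Q(s,t)=\Pr(f(y)=t\mid s)$ thus tends to the identity as $k$ grows, uniformly in $\mu$. For a large constant $k$, the matrix $Q^{-1}N$ is positive, and its rows sum to one. Take $\mathrm{Out}(y,\cdot)=(Q^{-1}N)(f(y),\cdot)$.
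\end{proof}

\subsection{Details of the Construction and Proof of Exactness}\label{sec:details}

The uniform bits and the seed will both be stored in the configuration itself. A \emph{cell} is a ball $B(i,1)$ with its sites listed in a fixed order, and its \emph{content} is the resulting list of spins. Given the spins outside a cell, the law of its content belongs to a list of constant length. This is where we use the fact that $J$ and $\lambda$ are fixed. By (F1) and (F2), the centre of the cell takes each spin with probability at least $\beta$. So no content has probability more than $1-\beta$.

A \emph{register} is a collection of $g$ disjoint, pairwise non-adjacent cells. Given the spins outside the register, pair off cells that have equal laws, by a fixed rule, leaving only a constant number unpaired. Call a pair \emph{useful} if its two contents differ. The pairs are independent, and each is useful with probability at least $\beta$. The register is \emph{good} if it has at least $k$ useful pairs, where $k$ is as in Lemma~\ref{lem:factor}. We fix a constant $g$ for which it is good with probability at least $7/8$.

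The \emph{index} $y\in\{0,1\}^k$ of a good register records, for each of the first $k$ useful pairs, which cell has the lexicographically smaller content. Its \emph{shape} is its configuration up to exchanging contents within these $k$ pairs. The shape of a bad register is its whole configuration, and its index ranges over a single point. Exchanging contents within a pair preserves probabilities, so the index is uniform given the shape.

Fix a constant $r\geq2$ with $\chi(r)\leq1/200$, and let $L$ be given by Lemma~\ref{lem:sparse} for $R=r+1$. Fix a constant $g'$ with $(1-\beta)^{g'}\leq\beta^22^{-5k}/32$.

\begin{lem}\label{lem:step}
Let $U\subseteq S$ be a non-empty set of sites at pairwise distance at least $L$. Suppose that $S$ contains $(g+g')|U|$ disjoint, pairwise non-adjacent cells, none of which meets a ball $B(u,r+1)$ with $u\in U$. Then the hypothesis of Observation~\ref{obs:sandwich} holds for a matrix $K$ that is a product of reversible updates on blocks of constant size in $S$. Every site lies in at most $11$ of the blocks, and the updates read only $S\cup\partial S$.
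\end{lem}

\begin{proof}
Assign a register $R_u$ of $g$ cells to each $u\in U$. The contents of the remaining $g'|U|$ cells form the \emph{seed} $\omega$. Put
\[
D_u=S\cap B(u,r),\qquad X_u=S\cap\bigl(B(u,r+1)\setminus B(u,r)\bigr).
\]
Let $c$ be the configuration outside the sets $D_u$, the registers and the seed cells. Given $c$, all these parts are independent under $\pi$. None of our updates will change $c$ or $\omega$.

Fix a configuration $\tau$ of $V\setminus S$, and let $x\sim\pi^\tau$. Both $\tau$ and $b=(x_{X_u})_{u\in U}$ are part of $c$. Everything below depends on $\tau$ only through the law of $x_S$, and hence only through the spins on $\partial S$.

Let $p_u=\pi^\tau_u$, with support $\cA_u$. The law of $x_u$ given $c$ depends only on $\tau$ and $b_u$; call it $\kappa_u(b_u,\cdot)$. By Lemma~\ref{lem:ssm}, $|\kappa_u-p_u|\leq p_u/200$. Let $N_u$ be the channel on $\cA_u$ that keeps its input with probability $1/2$ and otherwise draws from $p_u$. We amplify the dependence on $b_u$ in advance, to allow for two applications of this noise:
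\[
k_u=p_u+4(\kappa_u-p_u),\qquad\text{so that}\qquad k_uN_u^2=\kappa_u.
\]
Here $0.98\,p_u\leq k_u\leq1.02\,p_u$, and $1.02/0.98<1+1/24$. By Lemma~\ref{lem:sparse}, the law of $b$ is weakly dependent. Lemma~\ref{lem:core} therefore gives a triple $(\hat a,\hat a',b)$ for the channels $k_u$, with $\hat a$ and $\hat a'$ independent.

\medskip\noindent\textbf{The joint law to be realised.}
Given $c$, draw $(\hat a,\hat a')$ from its conditional law given $b$. Let $\epsilon_u\leq1/8$ be the probability, given $c$, that $R_u$ is bad. Carry out the following steps independently for each $u$.
\begin{enumerate}
\item Toss two fair coins. If both show tails, declare $u$ bad with probability $4\epsilon_u$. In all other cases declare $u$ good. Draw a shape $s_u$ from the law of the shape of $R_u$ given $c$, conditioned to be good or bad as declared.

\item Put $\check a_u=\hat a_u$ if the first coin shows heads, and otherwise draw $\check a_u$ from $p_u$. Define $\check a'_u$ from $\hat a'_u$ and the second coin in the same way. Given $c$ and that $u$ is good, $\check a_u$ and $\check a'_u$ have a common law $\mu_u$. It is a mixture of $k_u(b_u,\cdot)$ and $p_u$, so its entries are at least $\beta/2$.

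\item If $u$ is good, take the channels of Lemma~\ref{lem:factor} for $\mu_u$ and $N_u$. Pass $\check a_u$ through $\mathrm{In}$ to obtain an index $y_u$, and pass $y_u$ through $\mathrm{Out}$ to obtain a spin $a_u$. Independently, obtain $y'_u$ and $a'_u$ from $\check a'_u$. If $u$ is bad, its indices are trivial, and we draw $a_u$ and $a'_u$ independently from $p_u$.
\end{enumerate}
This experiment has four properties.

(i) \emph{The vectors $a$ and $a'$ are independent, given only $\tau$.} Step~2 applies $N_u$ independently to $\hat a_u$ and $\hat a'_u$. For good $u$, step~3 does so once more. For bad $u$, the spins $\check a_u,\check a'_u$ are independent samples from $p_u$, and $p_uN_u=p_u$, so step~3 gives the same law as if it had done so. Hence, given $(c,\hat a,\hat a')$, the vectors $a,a'$ are obtained from $\hat a,\hat a'$ by independent applications of the channels $N_u^2$. These channels depend on $c$ only through $\tau$, which proves the claim.

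(ii) \emph{Given $c$, the triples $(a_u,s_u,y_u)$ are independent. The spin $a_u$ has law $\kappa_u(b_u,\cdot)$, and $(s_u,y_u)$ has the law of the register $R_u$.} This holds because the coordinates of $\hat a$ are independent given $c$, while $k_uN_u^2=\kappa_u$ and $\mu_u\,\mathrm{In}$ is uniform. The same statement holds with primes on $a$ and $y$.

(iii) \emph{Given $c$ and the shapes $s$, the conditional law $K_{c,s}$ of $y'$ given $y$ is doubly stochastic, and its entries are at least $(\beta^22^{-k}/8)^{|U|}$.} It is doubly stochastic by (ii). Given that $u$ is good, both coins show tails with probability at least $1/8$. When this happens for every good $u$, all the spins $\check a_u,\check a'_u$ are independent with laws $p_u\geq\beta\mu_u$. The indices are then independent, and each takes every value with probability at least $\beta2^{-k}$. Dividing the resulting bound on the joint probability of $(y,y')$ by the uniform probability of $y$ gives the claim.

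(iv) \emph{Given $(c,s)$, the sequence $a,y,y',a'$ is a Markov chain.} This is immediate from step~3.

\medskip\noindent\textbf{The updates.}
For each $u$ and $c$, define a joint law $Q_u$ of a configuration $\xi$ of $D_u$ and a configuration $z$ of $R_u$. Draw $(a_u,s_u,y_u)$ as above, and let $z$ have shape $s_u$ and index $y_u$. Draw $\xi$ from $\pi$ given $c$ and given that the spin at $u$ is $a_u$. By (ii), the two marginals of $Q_u$ are the conditional laws of $D_u$ and $R_u$ under $\pi$.

The \emph{exchange} at $u$ is the following update on $D_u\cup R_u$. From $(\xi,z)$, it independently draws $z'\sim Q_u(\cdot\mid\xi)$ and $\xi'\sim Q_u(\cdot\mid z)$, and moves to $(\xi',z')$. Given the spins outside the block, the stationary probability of this transition is $Q_u(\xi,z')Q_u(\xi',z)$. This is symmetric in the two states, so the exchange is reversible.

Given $c$, every value of the seed has probability at most $(1-\beta)^{g'|U|}$. There are at most $2^{k|U|}$ index vectors. By (iii) and the choice of $g'$, Lemma~\ref{lem:seed} writes $K_{c,s}$ as the average, over the seed, of routable matrices $K_{c,s,\omega}$. A step at $u$ in such a matrix defines an update on $R_u$. The update reads $c$, $s$, $\omega$ and the indices, and it changes only the index of $R_u$. It is reversible because the step is symmetric and configurations of equal shape have equal probability.

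Let $K$ perform the exchange at every $u$, then the steps of $K_{c,s,\omega}$, and then the exchange at every $u$ again. The sequence of blocks is fixed, and every site lies in at most $1+9+1$ of them.

Start $K$ from $x\sim\pi^\tau$. By (ii), after the first exchanges the original spins $x_U$, together with the new shapes and indices, have the law of $(a,s,y)$ given $c$. The seed is independent of all of these given $c$. The steps therefore move the indices according to $K_{c,s}$. The second exchanges then draw the final spins $x'_U$ exactly as step~3 draws $a'$ from $y'$. By (iv), $(x_U,x'_U)$ has the law of $(a,a')$, and by (i) the two are independent.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $n_0=\Delta^5(\Delta^{r+2}+g+g')$. If $|S|<n_0$, use $H_S$ itself as the only update. Otherwise write $S=\bigcup_{i\in I}B(i,1)$, and choose a maximal subset of $I$ with pairwise distances at least $4$. The cells about these sites are disjoint and pairwise non-adjacent. The balls of radius $4$ about them cover $S$, so there are at least $|S|/\Delta^5$ cells. Let $S_0$ be their union. Then $H_{S_0}$ is the product of the heat-bath updates on the cells.

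A greedy colouring divides $S\setminus S_0$ into at most $\Delta^L$ classes, each with pairwise distances at least $L$. Split the classes into non-empty sets $U_1,\dots,U_t$ of size at most $|S|/n_0$. This can be done with $t\leq\Delta^L+2n_0$. Put $S_j=S_{j-1}\cup U_j$, so that $S_t=S$.

Each ball $B(u,r+1)$ meets at most $\Delta^{r+2}$ cells. By the choice of $n_0$, at least $(g+g')|U_j|$ cells avoid all these balls for $u\in U_j$. Lemma~\ref{lem:step} and Observation~\ref{obs:sandwich} now give
\[
H_{S_j}=H_{S_{j-1}}\,K_j\,H_{S_{j-1}}\qquad(1\leq j\leq t).
\]
Let $T_j$ be the largest number of blocks containing a site in the resulting product for $H_{S_j}$. Then $T_0=1$ and $T_j\leq2T_{j-1}+11$. Hence $T_t\leq12\cdot2^t$, which is bounded by a constant.
\end{proof}

\section{Application: Single-Site Scan for Colouring an Arbitrary Graph}\label{sec:colour}

For colourings, the configurations of a block are already uniform given its boundary. This lets us dispense with the registers and then break every update into single-site updates.

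\begin{proof}[Proof of Theorem~\ref{thm:colour}]
If $\Delta\geq3$ and $q\geq11\Delta/6$, then $q\geq\Delta+2$, and coupling independence holds with $\gamma$ depending only on $q$ and $\Delta$~\cite[Section 5]{CFGZZ}. So it suffices to prove the second statement.

We modify the proof of Lemma~\ref{lem:step}. Let $\cI_u$ be the set of legal colourings of $D_u$ given $c$, and use the colouring of $D_u$ itself as the index. Obtain $a,a'$ from $\hat a,\hat a'$ by applying the channels $N_u^2$ independently. As before, $a$ and $a'$ are independent given $\tau$. Draw $y_u$ uniformly from the members of $\cI_u$ that give $u$ the colour $a_u$, and draw $y'_u$ from $a'_u$ in the same way.

Since $k_uN_u^2=\kappa_u$, both $y$ and $y'$ are uniform on $\prod_u\cI_u$ given $c$. The law $K_c$ of $y'$ given $y$ is thus doubly stochastic. The channel $N_u^2$ draws afresh from $p_u\geq\beta\kappa_u$ with probability $3/4$, so the entries of $K_c$ are at least $\prod_u\beta^2/(2|\cI_u|)$. The sets $\cI_u$ have constant size, so Lemma~\ref{lem:seed} applies after we enlarge the constant $g'$. Its steps, applied directly to the blocks $D_u$, give a matrix $K$ for which $(x_U,x'_U)$ has the law of $(a,a')$.

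The proof of Lemma~\ref{lem:main} now gives an exact scan with blocks of constant size. Fix the colours outside one of its blocks. On the legal colourings of that block, the update is an involution, a lazy transposition, or the matrix $J_N$ of uniform resampling on $N$ points. Each of these is a product of a constant number of lazy transpositions. For $J_N$ this follows by induction, as in Observation~\ref{obs:sandwich}: apply $J_{N-1}$ to the first $N-1$ points, transpose the last two points with probability $(N-1)/N$, and apply $J_{N-1}$ again.

Since $q\geq\Delta+2$, any two legal colourings of the block are joined by a path of single-site changes~\cite{Jerrum}. Conjugating along a shortest such path expresses their lazy transposition as a product of a constant number of lazy transpositions of colourings that differ at one site. Each factor is a reversible single-site update.

The site used by a factor may depend on the colours outside the block. To make the order of sites fixed, we allot one sweep through the block to each factor and use the identity at the other sites of that sweep. Adding identity sweeps makes the number of sweeps the same for all outside colourings. Every site is still updated only a constant number of times.
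\end{proof}

\section{Application: Reading Only Nearby Sites on a Lattice}\label{sec:grid}

We combine Lemma~\ref{lem:main} with the usual covering of $\Z^d$ by $d+1$ shifted families of cubes. Distances in this section are measured in the maximum norm, which is at most the graph distance.

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Choose $\ell\geq2$ with $(d+1)n\chi(\ell)\leq\epsilon$ and $\ell=O(\log(n\epsilon^{-1}))$. Put $w=2(d+1)(\ell+1)+1$. For $0\leq j\leq d$, let $F_j$ be the set of lattice points having a coordinate congruent to $jw$ modulo $(d+1)w$. The complement of $F_j$ is a union of pairwise non-adjacent cubes of side less than $(d+1)w$.

In each cube, take the union of the graph balls $B(i,1)$ over its sites $i$ at distance at least $2$ from $F_j$. This union lies inside the cube. Let $\Lambda_j$ be the union of these sets over all cubes. Every site outside $\Lambda_j$ is within distance $1$ of $F_j$. Applying Lemma~\ref{lem:main} in each cube writes $H_{\Lambda_j}$ as a product of updates that read only to distance $O(\ell)$. We take
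\[
\Pscan=H_{\Lambda_0}H_{\Lambda_1}\cdots H_{\Lambda_d}.
\]
Every site lies in at most $(d+1)T$ blocks.

Couple a copy started at $x$ with a stationary copy. Let $E_{-1}=V$, and let $E_j$ be the set of sites within distance $(j+1)(\ell+1)$ of each of $F_0,\dots,F_j$. Suppose that before $H_{\Lambda_j}$ is applied, all disagreements lie in $E_{j-1}$. Every site within distance $\ell$ of a disagreement outside $\Lambda_j$ then belongs to $E_j$. By Lemma~\ref{lem:ssm}, we can couple the two heat-bath moves so that they agree on $\Lambda_j\setminus E_j$, except with probability $n\chi(\ell)$. When they do agree, all disagreements lie in $E_j$.

Finally, $E_d$ is empty. A site of $E_d$ would have one of its $d$ coordinates within $(d+1)(\ell+1)$ of two different multiples of $w$, which is impossible by the choice of $w$. The copies therefore coincide at the end, except with probability at most $(d+1)n\chi(\ell)\leq\epsilon$.
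\end{proof}

\section{A Comparison with Random Update}\label{sec:compare}

We close with three observations that delimit Theorem~\ref{thm:main}. They apply to permissive systems and put no restriction on what an update may read.

Every site takes at least two spins with positive probability. An exact scan must therefore update every site, so the order $n$ is optimal. For interacting spins, one update per site does not suffice.

\begin{observation}
If an exact scan consists of one single-site update at each site, then $\pi$ is a product distribution.
\end{observation}

\begin{proof}
Start the scan from $\pi$. Its initial and final states are independent. After $k$ updates the state has law $\pi$. It agrees with the final state on the first $k$ sites and with the initial state on the others. So these two groups of spins are independent under $\pi$, for every $k$.
\end{proof}

For reversible updates, exact mixing is lost when the blocks are chosen independently.

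\begin{observation}
Suppose that at each step a chain draws a reversible update from a fixed distribution, and that all blocks have at most $T\leq n/4$ sites. After $t$ steps its worst-case total variation distance from $\pi$ is at least $\frac12(1-2T/n)^t$.
\end{observation}

\begin{proof}
Some site $i$ lies in the chosen block with probability at most $T/n$. Let $f$ be the indicator of $x_i=1$. The Dirichlet form of $f$ is at most $(2T/n)\mathrm{Var}_\pi f$. The chain therefore has a non-trivial eigenvalue at least $1-2T/n$, and the claim is the standard eigenvalue bound~\cite[Chapter 12]{LP}.
\end{proof}

Such a chain needs $\Omega(n\log\epsilon^{-1})$ updates to reach error $\epsilon\leq1/4$. In particular it needs $\Omega(n\log n)$ updates to reach error $1/n$, whereas the scan of Theorem~\ref{thm:main} reaches error zero after $O(n)$.

Finally, some hypothesis on correlations is necessary.

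\begin{observation}\label{obs:cond}
Suppose that $P^{[1]}\cdots P^{[m]}$ is exact. Consider the chain that stays put with probability $1/2$, and otherwise chooses $k$ uniformly and applies $P^{[k]}$ or its time reversal with equal probability. This reversible chain has conductance at least $1/(4m)$.
\end{observation}

\begin{proof}
Let $\pi(A)\leq1/2$, and start the scan from $\pi$. With probability $\pi(A)(1-\pi(A))\geq\pi(A)/2$ it begins in $A$ and ends outside $A$, so that some update leaves $A$. The state has law $\pi$ before every update. The stationary flows out of $A$ of the matrices $P^{[k]}$ therefore sum to at least $\pi(A)/2$. A matrix and its time reversal have the same flow out of $A$, and the claim follows.
\end{proof}

By the conductance bound~\cite{LP}, the chain in Observation~\ref{obs:cond} mixes in $O(m^2n)$ steps. Now consider the hard-core model with $\Delta\geq3$. Mossel, Weitz and Wormald~\cite{MWW} showed that, for activities just above the tree uniqueness threshold, local reversible chains take exponential time to mix on random $\Delta$-regular bipartite graphs. So on those graphs every exact scan with bounded blocks has exponentially many updates. At every fixed activity below the threshold, Theorem~\ref{thm:main} gives an exact scan with $O(n)$ updates on all graphs of maximum degree $\Delta$.

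We do not know whether $O(n)$ updates can be achieved on general bounded-degree graphs by rules that are computable in polynomial time, or by rules that read only a bounded number of sites, even if a small error is allowed.

\end{document}
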